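\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\AL}{\mathscr{L}}
\newcommand{\ox}{\bar x}
\newcommand{\oz}{\bar z}
\newcommand{\lm}{\lambda}
\newcommand{\olm}{\bar\lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF LOCAL CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS FOR PIECEWISE LINEAR-QUADRATIC COMPOSITE PROBLEMS}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

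{\small\noindent{\bf Abstract.} Hang and Sarabi proved that the augmented Lagrangian method for piecewise linear-quadratic composite problems converges Q-linearly under the second-order sufficient condition, with no constraint qualification and possibly many multipliers. We give a short elementary proof based on one quadratic growth inequality. Evaluated at a reflected point, the inequality gives the error bound for the KKT system. Evaluated at a solution of the subproblem, it bounds the length of the step. Convergence then follows by summing a geometric series.\par}

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} replaces a constrained or nonsmooth problem by a sequence of smooth ones, linked by a multiplier update. We study it for the problem
\begin{equation}\label{comp}
\text{minimize}\;\;\varphi(x)+g\big(\Phi(x)\big)\quad\text{subject to}\;\;x\in\Theta:=\{x\in\R^n\mid Bx=b\}.
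\end{equation}
Here $\varphi:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are of class $\mathcal C^2$, and $g:\R^m\to(-\infty,\infty]$ is proper, convex, and piecewise linear-quadratic (CPLQ). The last property means that $\dom g$ is a finite union of polyhedral convex sets $C_i$, on each of which $g$ is a polynomial of degree at most two. For $\rho>0$, the augmented Lagrangian and the Moreau envelope are
\[
\AL(x,\lm,\rho):=\varphi(x)+e_{1/\rho}g\big(\Phi(x)+\rho^{-1}\lm\big)-\frac{\|\lm\|^2}{2\rho},\qquad
e_{1/\rho}g(y):=\inf_z\Big\{g(z)+\frac\rho2\|y-z\|^2\Big\}.
\]

For nonlinear programs, Fern\'andez and Solodov \cite{FS} discovered that local Q-linear convergence of the ALM needs nothing beyond the second-order sufficient condition (SOSC). Hang and Sarabi \cite[Theorem~5.7]{HS} extended this to \eqref{comp}; an affine set $\Theta$ is the standing assumption of their theorem. Their proof has three substantial ingredients. The first is uniform quadratic growth of $\AL$, obtained from twice epi-differentiability and epi-convergence. The second is an error bound for the Karush--Kuhn--Tucker (KKT) system, imported from the theory of noncritical multipliers in \cite{Sar}. The third is a bound on the step, proved by contradiction through an analysis of faces of polyhedral cones.

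Later work treats nonpolyhedral problems; see \cite{WD} for semidefinite programs and \cite{HS2} for a class of composite problems that includes \eqref{comp}. In \cite{HS2} the error bound and the growth condition still have separate proofs. The former uses semi-strict graphical derivatives and, for CPLQ functions, a reduction lemma. The latter uses semi-stability of second subderivatives. Both feed into an abstract iterative scheme going back to Fischer \cite{Fis}.

Our purpose is to prove the theorem of \cite{HS} without this machinery. The main observation is that the error bound follows from the growth condition. A quadratic function takes equal values at two points placed symmetrically about a stationary point. So we reflect the solution through an approximate KKT point and apply the growth condition there. The growth condition itself follows from the definition of the second subderivative by one compactness argument, which is our only use of the SOSC. We cite only textbook facts about Moreau envelopes and polyhedra, listed in Proposition~\ref{facts}.

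Section~\ref{s2} fixes the notation. Section~\ref{s3} proves the growth condition and the error bound, and Section~\ref{s4} proves the convergence theorem. Section~\ref{s5} explains by an example how the tolerance rule must be read in the assertion of superlinear convergence.

\section{Preliminary Definitions and Facts}\label{s2}

Norms are Euclidean, $\B_\gamma(y)$ is the closed ball of radius $\gamma$ about $y$, and $P_C$ is the projection onto a closed convex set $C$. Put $\Pi:=P_{\ker B}$. The normal cone $N_\Theta(x)$ equals $(\ker B)^\perp$ at every $x\in\Theta$, so that $\dist(-v,N_\Theta(x))=\|\Pi v\|$. With $L(x,\lm):=\varphi(x)+\la\lm,\Phi(x)\ra$, the KKT system of \eqref{comp} and its residual are
\begin{gather}
x\in\Theta,\qquad \Pi\nabla_xL(x,\lm)=0,\qquad\lm\in\partial g\big(\Phi(x)\big),\label{kkt}\\
R(x,\lm):=\|\Pi\nabla_xL(x,\lm)\|+\big\|\Phi(x)-\prox_g\big(\Phi(x)+\lm\big)\big\|,\qquad (x,\lm)\in\Theta\times\R^m.\nonumber
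\end{gather}

\begin{Proposition}[classical facts]\label{facts}\leavevmode
\begin{enumerate}[label={\rm(\alph*)},noitemsep,topsep=2pt]
\item {\rm\cite[Theorem~2.26, Proposition~12.19]{RW}} The infimum defining $e_{1/\rho}g(y)$ is attained at a unique point $z$, characterized by $\rho(y-z)\in\partial g(z)$. The envelope is $\mathcal C^1$ with gradient $\rho(y-z)$. The map $y\mapsto z$, denoted by $\prox_g$ when $\rho=1$, is nonexpansive.
\item {\rm\cite[Propositions~10.21 and 12.30]{RW}} The set $\partial g(z)$ is polyhedral for every $z\in\dom g$, and $\gph\partial g$ is a finite union of polyhedral convex sets.
\item {\rm(Hoffman \cite{Hof})} If an affine map $A$ has a zero in a polyhedral convex set $G$, then there is $c>0$ such that $\dist\big(y,G\cap A^{-1}(0)\big)\le c\|A(y)\|$ for all $y\in G$.
\end{enumerate}
\end{Proposition}

By (a), $R$ is Lipschitz continuous on bounded sets and vanishes exactly at the solutions of \eqref{kkt}. We also note that if $C$ is a polyhedral convex set, $\bar y\in C$, and $s>1$, then
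\begin{equation}\label{stretch}
\bar y+s(y-\bar y)\in C\quad\text{for all $y\in C$ close enough to $\bar y$.}
\end{equation}
Indeed, stretching preserves the defining inequalities that are active at $\bar y$, and the others hold by continuity.

Throughout, $(\ox,\olm)$ is a solution of \eqref{kkt}. We write $\oz:=\Phi(\ox)$ and $H:=\nabla^2_{xx}L(\ox,\olm)$, and we let $\Lambda$ be the closed convex set of all $\lm$ such that $(\ox,\lm)$ solves \eqref{kkt}. Set
\[
D_\lm(z):=g(z)-g(\oz)-\la\lm,z-\oz\ra .
\]
Then $\lm\in\partial g(z)$ means that $z$ minimizes $D_\lm$. In particular, $D_\lm\ge0$ when $\lm\in\partial g(\oz)$. The critical cone and the second subderivative of $g$ at $\oz$ for $\olm$ are, by definition,
\[
K_g(\oz,\olm)=\Big\{v\;\Big|\;\liminf_{t\downarrow0,\,v'\to v}\frac{D_{\olm}(\oz+tv')}{t}=0\Big\},\qquad
\mathrm d^2g(\oz,\olm)(v)=\liminf_{t\downarrow0,\,v'\to v}\frac{2D_{\olm}(\oz+tv')}{t^2}.
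\]
The critical cone of the affine set $\Theta$ is $\ker B$, so the SOSC of \cite{HS} reads
\begin{equation}\label{sosc}
\la Hw,w\ra+\mathrm d^2g(\oz,\olm)\big(\nabla\Phi(\ox)w\big)>0\quad\text{if }\;0\ne w\in\ker B,\;\;\nabla\Phi(\ox)w\in K_g(\oz,\olm).
\end{equation}

Instead of differentiating the envelope twice, we keep its inner variable $z$ and work with
\[
F(x,z,\lm):=L(x,\lm)-L(\ox,\lm)+D_\lm(z)=\varphi(x)+g(z)-\varphi(\ox)-g(\oz)+\la\lm,\Phi(x)-z\ra .
\]
The second expression for $F$, and expansion of the square in the envelope, give
\begin{align}
F(x,z,\mu)&=F(x,z,\lm)+\la\mu-\lm,\Phi(x)-z\ra,\label{shift}\\
\AL(x,\lm,\rho)-\varphi(\ox)-g(\oz)&=\min_z\Big\{F(x,z,\lm)+\frac\rho2\|\Phi(x)-z\|^2\Big\}.\label{min}
\end{align}
Let $z$ be the minimizer in \eqref{min}, and let $\lm^+:=\nabla e_{1/\rho}g\big(\Phi(x)+\rho^{-1}\lm\big)$. By Proposition~\ref{facts}(a),
\begin{equation}\label{update}
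\lm^+=\lm+\rho\big(\Phi(x)-z\big)\in\partial g(z),\qquad\nabla_x\AL(x,\lm,\rho)=\nabla_xL(x,\lm^+).
\end{equation}
Thus $z=\prox_g(z+\lm^+)$, and nonexpansiveness yields $\|\Phi(x)-\prox_g(\Phi(x)+\lm^+)\|\le2\|\Phi(x)-z\|$. Consequently, for $x\in\Theta$,
\begin{equation}\label{newres}
R(x,\lm^+)\le\|\Pi\nabla_x\AL(x,\lm,\rho)\|+\frac2\rho\|\lm^+-\lm\|.
\end{equation}

\section{Quadratic Growth and Error Bounds}\label{s3}

We start with the inequality from which all later estimates are drawn.

\begin{Theorem}[uniform quadratic growth]\label{growth}
If the SOSC \eqref{sosc} holds, then there is $r>0$ such that
\begin{equation}\label{qg}
r^{-1}\|x-\ox\|^2\le F(x,z,\mu)+r\|\Phi(x)-z\|^2
\end{equation}
for all $x\in\Theta\cap\B_{1/r}(\ox)$, $\mu\in\Lambda\cap\B_{1/r}(\olm)$, and $z\in\R^m$.
\end{Theorem}

\begin{proof}
Otherwise there are $x_k\to\ox$ in $\Theta$, $\mu_k\to\olm$ in $\Lambda$, and $z_k\in\dom g$ such that, with $t_k:=\|x_k-\ox\|$,
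\[
L(x_k,\mu_k)-L(\ox,\mu_k)+D_{\mu_k}(z_k)+k\|\Phi(x_k)-z_k\|^2<t_k^2/k .
\]
Since $D_{\mu_k}\ge0$, we have $t_k>0$. Along a subsequence, $(x_k-\ox)/t_k$ tends to a unit vector $w\in\ker B$. As $\Pi\nabla_xL(\ox,\mu_k)=0$, Taylor's formula gives $L(x_k,\mu_k)-L(\ox,\mu_k)=\frac12t_k^2\la Hw,w\ra+o(t_k^2)$. Hence
\begin{equation}\label{g1}
D_{\mu_k}(z_k)+k\|\Phi(x_k)-z_k\|^2\le-\tfrac12t_k^2\la Hw,w\ra+o(t_k^2).
\end{equation}
Both terms on the left are nonnegative. Therefore $\Phi(x_k)-z_k=o(t_k)$, and so
\[
(z_k-\oz)/t_k\to v:=\nabla\Phi(\ox)w .
\]

Next we replace $\mu_k$ by $\olm$. Fix $s>1$. By \eqref{stretch}, the vector $\olm+s(\mu_k-\olm)$ lies in the polyhedron $\partial g(\oz)$ for large $k$. Since $D_\lm$ is affine in $\lm$, this gives $sD_{\mu_k}(z_k)-(s-1)D_{\olm}(z_k)\ge0$. By \eqref{g1},
\[
0\le(1-s^{-1})D_{\olm}(z_k)\le-\tfrac12t_k^2\la Hw,w\ra+o(t_k^2).
\]
Division by $t_k$ shows that $v\in K_g(\oz,\olm)$. Division by $t_k^2/2$ shows that $(1-s^{-1})\,\mathrm d^2g(\oz,\olm)(v)\le-\la Hw,w\ra$. Letting $s\to\infty$ contradicts \eqref{sosc}.
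\end{proof}

By \eqref{min}, inequality \eqref{qg} is a form of the growth condition in \cite[Theorem~4.3]{HS}, which extends \cite[Proposition~3.1]{FS}. Normalizing a violating sequence is the classical way to use a second-order condition. Here uniformity in $\mu$ costs only one application of \eqref{stretch}. A second application leads to the error bound.

\begin{Theorem}[error bound by reflection]\label{eb}
If the SOSC \eqref{sosc} holds, then there is $\kappa>0$ such that
\begin{equation}\label{ebd}
\|x-\ox\|+\dist(\lm,\Lambda)\le\kappa R(x,\lm)\quad\text{for all $(x,\lm)\in\Theta\times\R^m$ near $(\ox,\olm)$.}
\end{equation}
\end{Theorem}

\begin{proof}
The symbols $O$ and $o$ refer to $(x,\lm)\to(\ox,\olm)$ with $x\in\Theta$. Write $t:=\|x-\ox\|$ and $R:=R(x,\lm)$; both tend to zero. Put $z:=\prox_g(\Phi(x)+\lm)$ and $\nu:=\lm+\Phi(x)-z$. Then
\begin{equation}\label{e1}
\nu\in\partial g(z),\qquad\|\nu-\lm\|=\|\Phi(x)-z\|\le R,\qquad\Pi\nabla_xL(x,\nu)=O(R).
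\end{equation}
In particular, $(z,\nu)\to(\oz,\olm)$. The polyhedral pieces of $\dom g$ and of $\gph\partial g$ are closed and finite in number. So we may assume that $z$ lies in a piece $C_i$ containing $\oz$, and that $(z,\nu)$ lies in a piece of $\gph\partial g$ containing $(\oz,\olm)$.

The affine map $A(z,\nu):=\big(z-\oz,\Pi\nabla_xL(\ox,\nu)\big)$ has zero set $\{\oz\}\times\Lambda$ in $\gph\partial g$, and $A(z,\nu)=O(t+R)$ by \eqref{e1}. Proposition~\ref{facts}(c), applied to each piece containing $(\oz,\olm)$, yields
\begin{equation}\label{e2}
\|\nu-\mu\|=O(t+R),\quad\text{where }\mu:=P_\Lambda(\nu).
\end{equation}
Since $\|\nu-\lm\|\le R$, it remains to prove that $t=O(R)$.

Consider the reflected points $x':=2x-\ox\in\Theta$ and $z':=2z-\oz$. By \eqref{stretch} we may assume that $z'\in C_i$. On the segment $[\oz,z']$, the function $D_\nu$ is then a polynomial of degree at most two, and it is minimal at the midpoint $z$. It therefore takes equal values at the two ends:
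\[
D_\nu(z')=D_\nu(\oz)=0 .
\]
Now expand $L(\cdot,\nu)$ and $\Phi$ about the midpoint $x$ of $[\ox,x']$. In the first line below the quadratic terms cancel, and in the second the linear terms cancel. Using \eqref{e1} and $x-\ox\in\ker B$, we get
\begin{align*}
F(x',z',\nu)&=L(x',\nu)-L(\ox,\nu)=2\la\nabla_xL(x,\nu),x-\ox\ra+o(t^2)=O(tR)+o(t^2),\\
\Phi(x')-z'&=2\big(\Phi(x)-z\big)+\big(\Phi(x')-2\Phi(x)+\Phi(\ox)\big)=O(R+t^2).
\end{align*}
Since $x'\to\ox$ and $\mu\to\olm$, inequality \eqref{qg} applies at $(x',z',\mu)$. With \eqref{shift} and \eqref{e2}, it gives
\[
4r^{-1}t^2\le F(x',z',\nu)+\|\mu-\nu\|\,\|\Phi(x')-z'\|+r\|\Phi(x')-z'\|^2=O(tR+R^2)+o(t^2).
\]
Absorbing $o(t^2)$ on the left, we obtain $t^2\le c(tR+R^2)$ for a constant $c$. Hence $t\le\max\{1,2c\}R$.
\end{proof}

Estimate \eqref{ebd} is due to Sarabi \cite{Sar}; for nonlinear programs see Hager and Gowda \cite{HG}. Applying Hoffman's bound piece by piece, as in \eqref{e2}, is Robinson's argument \cite{Rob}. We know of no earlier derivation of \eqref{ebd} from \eqref{qg} by reflection.

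\section{Local Convergence of the ALM}\label{s4}

We consider the inexact method of \cite[Algorithm~5.1]{HS}.

\begin{Algorithm}[augmented Lagrangian method]\label{alg}
Start from $(x^0,\lm^0)\in\Theta\times\R^m$. For $k=0,1,\ldots$, given a penalty parameter $\rho_k>0$ and a tolerance $\ve_k\ge0$, find $x^{k+1}\in\Theta$ with
\[
\eta_k:=\|\Pi\nabla_x\AL(x^{k+1},\lm^k,\rho_k)\|\le\ve_k,
\]
and set $\lm^{k+1}:=\nabla e_{1/\rho_k}g\big(\Phi(x^{k+1})+\rho_k^{-1}\lm^k\big)$.
\end{Algorithm}

We omit the stopping test, which only truncates the sequence. The next result shows that a short exact step is always available.

\begin{Proposition}[solvability of subproblems and length of the step]\label{step}
Let the SOSC \eqref{sosc} hold, and take $r$ from Theorem~{\rm\ref{growth}}. Let $\rho\ge4r$, $\lm\in\B_{1/r}(\olm)$, and $d:=\dist(\lm,\Lambda)$. Then there is $x^+\in\Theta$ such that, with $\lm^+:=\nabla e_{1/\rho}g\big(\Phi(x^+)+\rho^{-1}\lm\big)$,
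\[
\Pi\nabla_x\AL(x^+,\lm,\rho)=0,\qquad\|x^+-\ox\|\le d/2,\qquad\|\lm^+-\lm\|\le4d .
\]
\end{Proposition}

\begin{proof}
Let $x^+$ minimize $\AL(\cdot,\lm,\rho)$ over the compact set $\Theta\cap\B_{1/r}(\ox)$. Let $z$ attain the minimum in \eqref{min} for $x=x^+$, and put $p:=\Phi(x^+)-z$. Comparison with the pair $(\ox,\oz)$ gives
\[
F(x^+,z,\lm)+\tfrac\rho2\|p\|^2\le F(\ox,\oz,\lm)=0 .
\]
The point $\mu:=P_\Lambda(\lm)$ lies in $\B_{1/r}(\olm)$ because $P_\Lambda$ is nonexpansive. By \eqref{qg}, \eqref{shift}, and $r\le\rho/4$,
\begin{equation}\label{key}
r^{-1}\|x^+-\ox\|^2\le F(x^+,z,\lm)+d\|p\|+r\|p\|^2\le d\|p\|-\frac\rho4\|p\|^2\le\frac{d^2}\rho\le\frac{d^2}{4r}.
\end{equation}
The third expression is thus nonnegative, so $\|\lm^+-\lm\|=\rho\|p\|\le4d$ by \eqref{update}. The two ends give $\|x^+-\ox\|\le d/2<1/r$. Hence the ball constraint is inactive, and $\Pi\nabla_x\AL(x^+,\lm,\rho)=0$.
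\end{proof}

The comparison with $\ox$ is borrowed from \cite[Proposition~5.2 and Remark~5.3]{HS}. There the growth condition is applied with the current penalty parameter, and it bounds only $\|x^+-\ox\|$. Applying it with the fixed constant $r$ leaves the term $-\frac\rho4\|p\|^2$ in \eqref{key}. This term bounds the multiplier step and makes the contradiction argument of \cite[Theorem~5.5]{HS} unnecessary.

We can now prove the main theorem. As in \cite{HS}, the tolerances come from a function $\sigma\ge0$ with
\begin{equation}\label{tol}
\sigma(x,\lm)=o\big(R(x,\lm)\big)\quad\text{as }(x,\lm)\to(\ox,\olm),\;x\in\Theta .
\end{equation}
We abbreviate $u^k:=(x^k,\lm^k)$, $\bar u:=(\ox,\olm)$, and $R_k:=R(u^k)$.

\begin{Theorem}[primal-dual convergence of the ALM]\label{main}
Let $\bar u$ solve \eqref{kkt} and satisfy the SOSC \eqref{sosc}, let $\sigma$ satisfy \eqref{tol}, and let $q\in(0,1)$. Then there are $\bar\gamma,\bar\tau,\bar\varrho>0$ such that the following hold for Algorithm~{\rm\ref{alg}} with any $u^0\in\B_{\bar\gamma}(\bar u)\cap(\Theta\times\R^m)$, any $\rho_k\ge\bar\varrho$, and $\ve_k=\sigma(u^k)$.
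\begin{enumerate}[label={\rm(\alph*)},topsep=2pt,itemsep=0pt]
\item There is a sequence generated by the algorithm such that
\begin{equation}\label{loc}
\|x^{k+1}-x^k\|+\|\lm^{k+1}-\lm^k\|\le\bar\tau R_k
\end{equation}
for all $k$. It can be chosen exact, that is, with all $\eta_k=0$.
\item Every generated sequence satisfying \eqref{loc} converges to $\hat u=(\ox,\hat\lm)$ for some $\hat\lm\in\Lambda$, and $\|u^{k+1}-\hat u\|\le q\|u^k-\hat u\|$ for all $k$.
\item If $\rho_k\to\infty$ and $\ve_k=o(R_k)$, the convergence in {\rm(b)} is Q-superlinear. For exact sequences, $\rho_k\to\infty$ is enough.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $r$ and $\kappa$ from Theorems~\ref{growth} and \ref{eb}, and let $\ell>0$ be a Lipschitz constant of $R$ on $\B_1(\bar u)\cap(\Theta\times\R^m)$. Put
\[
\bar\tau:=5\kappa,\qquad\theta:=\min\Big\{\frac12,\frac q{2\bar\tau\ell}\Big\},\qquad\bar\varrho:=\max\Big\{4r,\frac{4\bar\tau}\theta\Big\}.
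\]
Choose $0<\delta\le\min\{1,1/r\}$ so that \eqref{ebd} and $\sigma\le\frac\theta2R$ hold on $U:=\B_\delta(\bar u)\cap(\Theta\times\R^m)$. Set $\bar\gamma:=\delta/(1+2\bar\tau\ell)$. Call a step of the algorithm \emph{short} if it satisfies \eqref{loc}.

From every $u^k\in U$ there is an exact short step. Indeed, the step of Proposition~\ref{step} satisfies
\[
\|x^{k+1}-x^k\|+\|\lm^{k+1}-\lm^k\|\le\|x^k-\ox\|+\tfrac92\dist(\lm^k,\Lambda)\le\bar\tau R_k
\]
by \eqref{ebd}. Moreover, by \eqref{newres}, every short step from $u^k\in U$ contracts the residual:
\begin{equation}\label{contr}
R_{k+1}\le\eta_k+\frac{2\bar\tau}{\rho_k}R_k\le\theta R_k .
\end{equation}
Hence, if $u^0,\ldots,u^k\in U$ and the steps from these points are short, then $R_0\le\ell\bar\gamma$ gives
\[
\|u^{k+1}-\bar u\|\le\bar\gamma+\bar\tau\sum_{j=0}^kR_j\le\bar\gamma+2\bar\tau R_0\le\delta .
\]
By induction, a sequence of short steps from $u^0$ never leaves $U$. It can therefore always be continued by an exact short step, which proves (a).

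Now take any sequence of short steps from $u^0$. By \eqref{loc} and \eqref{contr},
\[
\sum_{j\ge k}\|u^{j+1}-u^j\|\le2\bar\tau R_k\to0 .
\]
So $u^k$ converges to some $\hat u\in U$ with $R(\hat u)=0$, and \eqref{ebd} shows that $\hat u\in\{\ox\}\times\Lambda$. We also have
\[
\|u^{k+1}-\hat u\|\le2\bar\tau R_{k+1}\qquad\text{and}\qquad R_k=R(u^k)-R(\hat u)\le\ell\|u^k-\hat u\| .
\]
Together with $R_{k+1}\le\theta R_k$ and $2\bar\tau\ell\theta\le q$, these two inequalities prove (b). In either case of (c), the first inequality in \eqref{contr} gives $R_{k+1}=o(R_k)$. The same two inequalities then give $\|u^{k+1}-\hat u\|=o(\|u^k-\hat u\|)$.
\end{proof}

Trapping the iterates by a geometric series is the device of \cite{Fis}, also used in \cite{FS,HS}. We apply it to the residual rather than to the distance from the solution set. An estimate like \eqref{contr} appears at the end of \cite[Section~5]{HS}, where it serves to keep the penalty parameters bounded.

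\section{An Example on the Choice of Tolerances}\label{s5}

The relation $\ve_k=o(R_k)$ in Theorem~\ref{main}(c) is how the tolerance rule is read in the proof of \cite[Theorem~5.7]{HS}. It is automatic if $\sigma=o(R)$ as $R\to0$, and in particular for the choice $\sigma=R^\alpha$, $\alpha>1$, proposed there. It also follows from \eqref{tol} when $\hat\lm=\olm$. We have stated it explicitly because \eqref{tol}, taken literally, concerns only the point $(\ox,\olm)$. That is too little to make every inexact sequence converge superlinearly.

To see this, let $n=m=1$, $\Theta=\R$, $\varphi(x)=x^2/2$, and $\Phi\equiv0$, and let $g$ be the indicator function of $\{0\}$. The SOSC holds at $(\ox,\olm)=(0,0)$. We have $\AL(x,\lm,\rho)=x^2/2$ and $R(x,\lm)=|x|$, and the multiplier never changes. The function $\sigma(x,\lm):=|\lm||x|$ satisfies \eqref{tol}. From a point $(x^0,0)$ the only possible step is to $x^1=0$, so assertion (a) forces $\bar\tau\ge1$. For arbitrarily small $x^0,\lm^0>0$, the sequence
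\[
x^{k+1}=\lm^0x^k,\qquad\lm^k=\lm^0
\]
is then generated by Algorithm~\ref{alg} and satisfies \eqref{loc}. It converges to $(0,\lm^0)$ with ratio exactly $\lm^0$, whatever the parameters $\rho_k$ are.

\end{document}
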